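# Oblivious Sketching of Tensor Products and Separable Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feature maps that are drawn before the data are seen and that approximate a kernel matrix spectrally. For separable kernels such as the Laplacian kernel $\exp(-\|x-y\|_1)$ on $\mathbb R^d$, known maps take time proportional to $n/\lambda$ per point, where $n$ is the sample size and $\lambda$ is the regularization parameter. We construct a map with $\tilde O(s/\varepsilon^2)$ features and evaluation time $\tilde O(d(s+d)/\varepsilon^2)$, where $s$ is the statistical dimension. It applies to all product and ANOVA kernels with Hölder continuous factors. The main step is a tight analysis of recursive tensor sketching. We prove that width $\tilde O((s+q)/\varepsilon^2)$ suffices to embed any $s$-dimensional space of order-$q$ tensors, whereas earlier bounds grow at least like the product $qs$. A lower bound shows that this width is optimal up to logarithmic factors.

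## I. Introduction

Kernel methods are often applied to data that arrive in a stream or are spread over many machines. An *oblivious* feature map suits both situations, since every machine can apply the same map to each point as it arrives. The standard requirement is a spectral approximation of the regularized kernel matrix [2]. Data-dependent Nyström sampling meets it with about $s$ features, where $s$ is the statistical dimension [3]. We have $s\le n/\lambda$, and $s$ is often much smaller.

The classical oblivious maps are random Fourier features and random binning [1]. Their spectral guarantees use about $n/\lambda$ features [2], [4]. Bounds near $s$ are known for polynomial kernels and for the Gaussian kernel on bounded data [5], and for the Gaussian and Cauchy kernels on the line [6]. Further progress concerns rotation-invariant kernels [7], data-dependent sampling [8], and fast entrywise approximation [9]. These results do not give an oblivious map with cost near $s$ for the $\ell_1$ Laplacian kernel, or for general products of one-dimensional kernels.

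The features of a product kernel are tensors with one factor per coordinate. One therefore needs to sketch tensors whose order $q$ is as large as the input dimension. Sketches with independent rank-one rows deteriorate exponentially with $q$ [5]; see [10] for a recent analysis. Ahle *et al.* [5] avoid this by sketching along a binary tree. They give two analyses, which require width $O(qs^2/\varepsilon^2)$ and $\tilde O(q^4s/\varepsilon^2)$, respectively. Gaussian tensor networks attain width of order $qs$ [11], [12], with dense cores. To our knowledge, the optimal joint dependence on $q$ and $s$ has remained open.

We determine this dependence and apply it to separable kernels. The contributions are as follows.

- We prove that the recursive sketch of [5] is a subspace embedding at width $\tilde O((s+q)/\varepsilon^2)$. With widths that decrease toward the root, its output dimension is $\tilde O(s/\varepsilon^2)$.
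- We prove that width $\Omega((s+q)/\varepsilon^2)$ is necessary for every linear sketch that begins by compressing each factor, even if its components are dependent.
- We obtain $\tilde O(s/\varepsilon^2)$ oblivious features for product and ANOVA kernels in time $\tilde O(d(s+d)/\varepsilon^2)$ per point. For $s\ge d$, this is the cost of evaluating that many ordinary Fourier features, up to logarithms.

The proof rests on one inequality. A single node of width $m$ can contribute variance of order $s/m$, but $b$ nodes acting on different factors contribute only $O((s+b)/m)$ in total. Revealing the nodes in a random order turns this inequality into a martingale bound.

Section II gives definitions and standard tools, and Section III describes the constructions. Section IV states and proves the guarantees. Section V compares them with earlier bounds, and Section VI concludes.

*Notations:* We write $[d]=\{1,\dots,d\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Frobenius and trace norms of a matrix are $\|\cdot\|_F$ and $\|\cdot\|_*$. For a random matrix, $\|Y\|_{(p)}=(\mathbb E\|Y\|^p)^{1/p}$. The entrywise product is $\odot$, and $C$ is an absolute constant that may change between lines. The notation $\tilde O$ hides polylogarithmic factors. Time counts exact arithmetic operations, evaluations of elementary functions, and word operations.

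## II. Preliminaries

Let $K$ be the kernel matrix of $n$ fixed points, and let $\lambda>0$. The statistical dimension is $s_\lambda(K)=\operatorname{tr}K(K+\lambda I)^{-1}$. We seek a random feature map whose Gram matrix $\hat K$ satisfies

$$
(1-\varepsilon)(K+\lambda I)\preceq \hat K+\lambda I\preceq(1+\varepsilon)(K+\lambda I). \tag{1}
$$

For example, (1) approximately preserves the optimal ridge regression value $\lambda y^{\mathsf T}(K+\lambda I)^{-1}y$ for all label vectors $y$ simultaneously.

We call a kernel *separable* if

$$
k(x,y)=\sum_{U\subseteq[d]}w_{|U|}\prod_{c\in U}k_c(x_c,y_c),\qquad w_j\ge0,\qquad \sum_{j=0}^d\binom dj w_j\le1. \tag{2}
$$

Product kernels correspond to $w_d=1$. General weights give the ANOVA kernels used in additive Gaussian processes [13], which combine up to $2^d$ base kernels.

We use three standard facts. In the first two, $p\ge2$ and all matrix dimensions are at most $e^p$.

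**(F1) Matrix Khintchine inequality [14].** For fixed matrices $M_i$ and independent uniform signs $\sigma_i$,

$$
\Big\|\sum_i\sigma_iM_i\Big\|_{(2p)}^2\le Cp\max\Big\{\Big\|\sum_iM_i^{\mathsf T}M_i\Big\|,\Big\|\sum_iM_iM_i^{\mathsf T}\Big\|\Big\}.
$$

**(F2) Rudelson's inequality [15].** Let $W_i\succeq0$ be independent, $\mu=\|\sum_i\mathbb EW_i\|$, and $\Lambda=(\mathbb E\max_i\|W_i\|^p)^{1/p}$. Then

$$
\Big\|\sum_i(W_i-\mathbb EW_i)\Big\|_{(p)}\le C\big(\sqrt{p\mu\Lambda}+p\Lambda\big).
$$

Indeed, if $E$ denotes the left side, symmetrization and (F1) give $E\le C\sqrt{p\Lambda(\mu+E)}$.

**(F3) Matrix Freedman inequality [16].** Let $Z_i$ be symmetric $N\times N$ martingale differences. Suppose that $\|Z_i\|\le\Gamma$ and $\|\sum_i\mathbb E_{i-1}Z_i^2\|\le v$ almost surely, where $\mathbb E_{i-1}$ is expectation given the past. Then

$$
\mathbb P\Big(\max_j\Big\|\sum_{i\le j}Z_i\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2/2}{v+\Gamma t/3}\Big).
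$$

## III. Methods

We first specify a linear sketch for tensors. We then apply it to the kernels in (2).

### A. The Tensor Sketch

The architecture and the two types of nodes are those of [5]. The widths and the analysis are new.

The input space is $(\mathbb R^D)^{\otimes q}$. By appending fixed unit vectors, we may assume that $q$ is a power of two. Fix integers $n,s\ge1$ and $\varepsilon,\delta\in(0,1/2]$, and put $\bar s=s+1$. Let $p$ be the least even integer and $L$ the least power of two such that

$$
p\ge C_0\log\frac{2nqDs}{\varepsilon\delta},\qquad L\ge \frac{C_1p^5}{\varepsilon^2}. \tag{3}
$$

Take a complete binary tree with $q$ leaves. Level $\ell$ has $b_\ell=q/2^\ell$ nodes, and the leaves form level $0$. Each node at level $\ell$ has output dimension, or *width*,

$$
m_\ell=\text{the least power of two that is at least }L(\bar s+b_\ell). \tag{4}
$$

The absolute constant $C_1$ is fixed in the analysis. We then choose $C_0$ so large that $m_0D(n+1)\le e^p$ and $2(n+1+q)e^{-p}\le\delta$.

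Every node carries an independent random linear map.

*i) Leaves:* A leaf uses the sparse embedding [17] obtained by stacking $L^{-1/2}Q_1,\dots,L^{-1/2}Q_L$. The $Q_i$ are independent CountSketch matrices with $m_0/L$ rows. Such a matrix sends $e_j$ to $\sigma_je_{\pi(j)}$, where the pairs $(\sigma_j,\pi(j))$ are uniform and $2p$-wise independent.

*ii) Internal nodes:* A node at level $\ell\ge1$ draws two independent uniform sign vectors $\sigma,\sigma'$ of length $m_{\ell-1}$. For each $i\in[m_\ell]$, it independently draws two uniform rows $h_i,h_i'$ of the $\pm1$ Walsh–Hadamard matrix of that order. Its map is the linear extension of

$$
y\otimes y'\ \longmapsto\ \frac1{\sqrt{m_\ell}}\big(\langle u_i,y\rangle\langle u_i',y'\rangle\big)_{i\in[m_\ell]},\qquad u_i=\sigma\odot h_i,\quad u_i'=\sigma'\odot h_i'. \tag{5}
$$

Two fast Hadamard transforms evaluate (5). Composing the node maps along the tree defines a linear map $S$ on the whole tensor space.

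> **Algorithm 1: Sketch of a rank-one tensor**
>
> **Input:** $v_1,\dots,v_q\in\mathbb R^D$.
>
> **Output:** $S(v_1\otimes\dots\otimes v_q)$.
>
> 1. Apply the map of leaf $c$ to $v_c$, for each $c\in[q]$.
> 2. Moving up the tree, apply (5) to the outputs of the two children of each node.
> 3. Return the output of the root.

### B. The Proposed Feature Map

To apply $S$, we need finite-dimensional features for each factor $k_c$. Let $R\ge1$, $M\ge2$ and $\gamma>0$. Each $k_c$ is a positive semidefinite kernel on $[-R,R]$ with $k_c(x,x)\le1$, and satisfies one of the following conditions.

- **(a1)** $k_c(x,y)=\int e^{-t(x-y)^2}d\mu(t)$ for a probability measure $\mu$ on $(0,\infty)$ with $\int(t^\gamma+t^{-\gamma})\,d\mu\le M$.
- **(a2)** $|k_c(x,y)-k_c(x',y)|\le M|x-x'|^\gamma$ for all $x,x',y$.

Condition (a1) covers the Gaussian kernel and the Cauchy kernel, for which $d\mu=e^{-t}dt$. It also covers the Matérn kernel of order $\nu$, for which $d\mu\propto t^{-\nu-1}e^{-1/(4t)}dt$. The case $\nu=1/2$ is $e^{-|x-y|}$. Condition (a2) also covers the sinc, triangular, Wendland and Sobolev kernels, and does not require stationarity.

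**Lemma 1.** *For $\tau\in(0,1/2)$, there is a map $\phi_c:[-R,R]\to\mathbb R^{D_0}$, with $D_0\le R(M/\tau)^{O(1)}$, such that*

$$
|\langle\phi_c(x),\phi_c(y)\rangle-k_c(x,y)|\le\tau\quad\text{for all }x,y.
$$

*Under (a1), $\phi_c(x)$ has $O(\log^3(M/\tau))$ nonzero entries, which can be listed in that time. Under (a2), $\phi_c(x)$ depends only on the nearest point of a grid with at most $D_0$ points. The constants depend only on $\gamma$.*

*Proof:* See Appendix A. ∎

Add a coordinate vector $e_0$ orthogonal to these features, so that $D=D_0+1$. Define

$$
\Phi(x)=\sum_{j=0}^d\sqrt{w_j}\,[t^j]\bigotimes_{c=1}^d\big(e_0+t\phi_c(x_c)\big),\qquad z(x)=S\Phi(x), \tag{6}
$$

where $[t^j]$ extracts the coefficient of $t^j$. We pad with factors $e_0$ up to the next power of two $q$. Since (5) is bilinear, it can be applied to vectors of polynomials in $t$.

> **Algorithm 2: Features for a separable kernel**
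>
> **Input:** $x\in[-R,R]^d$.
>
> **Output:** $z(x)$.
>
> 1. Before seeing any data, draw $S$. For each factor handled by (a2), tabulate the leaf sketch of every value of $\phi_c$.
> 2. Run Algorithm 1 on the vectors $e_0+t\phi_c(x_c)$, multiplying polynomials by the fast Fourier transform.
> 3. If the root outputs $\sum_jy_jt^j$, return $\sum_j\sqrt{w_j}\,y_j$.

**Remark 1.** For a product kernel, one simply runs Algorithm 1 on the vectors $\phi_c(x_c)$. If the node outputs for $x=0$ are stored, only the nodes above the nonzero coordinates of $x$ need to be recomputed.

## IV. Spectral Analysis

We state the three main results and then prove them in order.

**Theorem 1.** *Let $A$ be a fixed matrix with $n$ columns in $(\mathbb R^D)^{\otimes q}$, such that $\|A\|\le1$ and $\|A\|_F^2\le s$. With probability at least $1-\delta$,*

$$
\|A^{\mathsf T}S^{\mathsf T}SA-A^{\mathsf T}A\|\le\varepsilon. \tag{7}
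$$

*All widths are $O(p^5(s+q)/\varepsilon^2)$, and $S$ has $O(p^5s/\varepsilon^2)$ rows. If $v_1,\dots,v_q$ have $N$ nonzero entries in total, Algorithm 1 takes time*

$$
O\big(p^6\varepsilon^{-2}\,(q(s+q)+N)\big).
$$

**Theorem 2.** *Let $k$ be as in (2), with each factor satisfying (a1) or (a2). Given $n$, an integer $s\le n$, and $\lambda,\varepsilon,\delta$, the parameters of Algorithm 2 can be chosen so that the following holds. For every fixed set of $n$ points in $[-R,R]^d$ with $s_\lambda(K)\le s$, inequality (1) holds with probability at least $1-\delta$. The map has*

$$
\tilde O(s/\varepsilon^2)\ \text{features and evaluation time}\ \tilde O\big(d(s+d)/\varepsilon^2\big).
$$

*The hidden factors are polynomial in $\log\frac{ndRM}{\varepsilon\delta\min\{\lambda,1\}}$, with constants depending on $\gamma$. If all factors satisfy (a1), the map is stored in $\tilde O(d(s+d)/\varepsilon^2)$ numbers. Otherwise it also uses data-independent tables of size polynomial in $n,d,R,M,1/\lambda,1/\varepsilon$ and $\log(1/\delta)$.*

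**Theorem 3.** *Let $\varepsilon\le1/4$ and $D\ge4(s+q)/\varepsilon^2$. Let $S=S_0(S_1\otimes\dots\otimes S_q)$, where $S_1,\dots,S_q$ have at most $m$ rows and $(S_0,\dots,S_q)$ has an arbitrary joint distribution. Suppose that (7) holds with probability at least $3/4$ for every $A$ with $s$ orthonormal columns. Then*

$$
m=\Omega\big((s+q)/\varepsilon^2\big).
$$

### A. Proof of Theorem 1

Let $\mathcal K$ be a factor of a tensor product of Euclidean spaces. For a tensor $\psi$, let $\psi_{\mathcal K}$ be its unfolding into a matrix whose rows are indexed by the coordinates of $\mathcal K$. For any matrix $O$ acting on $\mathcal K$,

$$
\langle\varphi,(O\otimes I)\psi\rangle=\langle\varphi_{\mathcal K}\psi_{\mathcal K}^{\mathsf T},O\rangle_F. \tag{8}
$$

For a matrix $B$ with tensor columns $\varphi_1,\varphi_2,\dots$, define

$$
V_{\mathcal K}(B,\psi)=\sum_i\|(\varphi_i)_{\mathcal K}\psi_{\mathcal K}^{\mathsf T}\|_F^2.
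$$

This quantity controls the variance caused by sketching $\mathcal K$. The following lemma is the key step. It shows that $V_{\mathcal K}$ cannot be large for many factors at once.

**Lemma 2.** *Let $\psi$ and the columns of $B$ lie in $\mathcal K_1\otimes\dots\otimes\mathcal K_b\otimes\mathcal R$. If $\|B\|_F^2\le\bar s\|B\|^2$ for an integer $\bar s$, then*

$$
\sum_{j=1}^bV_{\mathcal K_j}(B,\psi)\le4(\bar s+b)\,\|B\|^2\|\psi\|^2.
$$

*Proof:* See Appendix B. ∎

The next lemma describes a single node.

**Lemma 3.** *Let $\Pi$ be the map of a node of width $m$ and input space $\mathcal H$. Let $B$ be a fixed matrix with $n+1$ columns in $\mathcal H\otimes\mathcal R$ and $\|B\|_F^2\le\bar s\|B\|^2$. Put $Y=B^{\mathsf T}((\Pi^{\mathsf T}\Pi-I)\otimes I)B$. Then $\mathbb EY=0$, and for every vector $\alpha$,*

$$
\mathbb E\|Y\alpha\|^2\le\frac{12}m\sum_{\mathcal K}V_{\mathcal K}(B,B\alpha). \tag{9}
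$$

*For a leaf, the sum has the single term $\mathcal K=\mathcal H$. For an internal node, $\mathcal K$ ranges over the left input, the right input, and their tensor product. Moreover,*

$$
\|Y\|_{(p)}\le\zeta\|B\|^2,\qquad\text{where }\zeta=C\sqrt{p^3/L}. \tag{10}
$$

*Proof:* See Appendix C. ∎

We now prove the theorem in four steps.

*(a) Control of the Frobenius norm:* Let $a_1,\dots,a_n$ be the columns of $A$. Introduce an extra tensor factor with orthonormal basis $f_0,\dots,f_n$, which is never sketched. Let $B_0$ have the $n+1$ columns

$$
a_1\otimes f_0,\quad\dots,\quad a_n\otimes f_0,\quad s^{-1/2}\sum_{i=1}^na_i\otimes f_i.
$$

For any linear map $T$, the matrix $B=(T\otimes I)B_0$ has the block diagonal Gram matrix

$$
B^{\mathsf T}B=(A^{\mathsf T}T^{\mathsf T}TA)\oplus\big(\|TA\|_F^2/s\big). \tag{11}
$$

Hence $\|B_0\|\le1$, and

$$
\|B\|_F^2=(s+1)\,\|TA\|_F^2/s\le\bar s\|B\|^2.
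$$

The hypothesis of Lemmas 2 and 3 therefore holds after any part of the sketch has been applied.

*(b) A martingale in random order:* Apply the $2q-1$ node maps to $B_0$ one at a time, level by level. Within each level, use an independent uniformly random order. Nodes of the same level act on different factors, so the order does not affect the final result.

Let $B_i$ be the matrix after $i$ steps, and put $G_i=B_i^{\mathsf T}B_i$ and $Y_i=G_i-G_{i-1}$. The past at step $i$ consists of the identities and maps of the first $i-1$ nodes. By Lemma 3, $(G_i)$ is a martingale.

Suppose that $r$ nodes of level $\ell$ remain before step $i$. The next node is uniform among them. Their left inputs are $r$ distinct tensor factors, and so are their right inputs and their whole inputs. Average (9) over the next node and apply Lemma 2 to each of these three families. At level $0$ only one family is needed. Since $\|B_{i-1}\alpha\|^2\le\|G_{i-1}\|$ for every unit vector $\alpha$, we obtain

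$$
\|\mathbb E_{i-1}Y_i^2\|\le\frac{144(\bar s+r)}{r\,m_\ell}\,\|G_{i-1}\|^2. \tag{12}
$$

By (4), these coefficients satisfy

$$
\sum_\ell\sum_{r=1}^{b_\ell}\frac{\bar s+r}{r\,m_\ell}\le\frac{(1+\log_2q)(1+\log q)}L\le\frac{Cp^2}L. \tag{13}
$$

*(c) Concentration:* Define

$$
\tilde Y_i=Y_i\,\mathbf 1\{\|G_{i-1}\|\le2,\ \|Y_i\|\le2e\zeta\},\qquad Z_i=\tilde Y_i-\mathbb E_{i-1}\tilde Y_i.
$$

When $\|G_{i-1}\|\le2$, inequality (10) and Markov's inequality give

$$
\mathbb P_{i-1}(\|Y_i\|>2e\zeta)\le e^{-p},\qquad \|\mathbb E_{i-1}\tilde Y_i\|\le\frac{(2\zeta)^p}{(2e\zeta)^{p-1}}=2e\zeta e^{-p}. \tag{14}
$$

The second bound uses $\mathbb E_{i-1}Y_i=0$.

We have $\|Z_i\|\le4e\zeta$ and

$$
\mathbb E_{i-1}Z_i^2\preceq\mathbf 1\{\|G_{i-1}\|\le2\}\,\mathbb E_{i-1}Y_i^2.
$$

By (12) and (13), fact (F3) applies with $\Gamma=C\sqrt{p^3/L}$ and $v=Cp^2/L$. For a sufficiently large $C_1$ in (3), it gives

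$$
\max_j\Big\|\sum_{i\le j}Z_i\Big\|\le\varepsilon/2 \tag{15}
$$

except with probability $2(n+1)e^{-p}$. The same choice ensures that $\sum_i\|\mathbb E_{i-1}\tilde Y_i\|\le4eq\zeta e^{-p}\le\varepsilon/2$.

By (14), except with a further probability $2qe^{-p}$, we have $\tilde Y_i=Y_i$ at every step with $\|G_{i-1}\|\le2$. Assume that this event and (15) both hold. If $\|G_i-G_0\|\le\varepsilon$ for all $i<j$, then none of the first $j$ increments is truncated, and therefore $\|G_j-G_0\|\le\varepsilon$. By induction this holds at the last step. The upper left block in (11) now gives (7). The total failure probability is at most $\delta$.

*(d) Running time:* With polynomial hash functions, each nonzero input entry costs $O(pL)$ operations. Each node costs a further $O(m_0\log m_0)=O(pL(s+q))$ operations. Summing over the inputs and nodes gives the stated time. The dimensions follow from (3) and (4). ∎

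### B. Proof of Theorem 2

Apply Lemma 1 with $\tau=\varepsilon\min\{\lambda,1\}/(16dn^2)$. Build $S$ with $s+1$ and $\varepsilon/2$ in place of $s$ and $\varepsilon$.

*(a) Accuracy:* Let $F$ have the columns $\Phi(x)$ for the $n$ data points, and put $\tilde K=F^{\mathsf T}F$. In the expansion of (6), the terms indexed by different sets $U$ are orthogonal. Thus $\tilde K$ is the kernel matrix of (2) with each $k_c$ replaced by $\langle\phi_c,\phi_c\rangle$.

Since $|k_c|\le1$ and the weights sum to at most one, every entry of $\tilde K-K$ is at most $(1+\tau)^d-1\le2d\tau$ in absolute value. Therefore $\|\tilde K-K\|_*\le\varepsilon\lambda/8$. The resolvent identity gives

$$
s_\lambda(\tilde K)-s_\lambda(K)=\lambda\operatorname{tr}\big[(K+\lambda I)^{-1}(\tilde K-K)(\tilde K+\lambda I)^{-1}\big]\le\frac{\|\tilde K-K\|_*}\lambda\le1.
$$

The matrix $A=F(\tilde K+\lambda I)^{-1/2}$ consequently satisfies $\|A\|\le1$ and $\|A\|_F^2\le s+1$. By Theorem 1, with probability at least $1-\delta$,

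$$
\pm(\hat K-K)\preceq\frac\varepsilon2(\tilde K+\lambda I)+\frac{\varepsilon\lambda}8I\preceq\varepsilon(K+\lambda I).
$$

This is (1).

*(b) Cost:* Under (a1), a leaf receives polylogarithmically many nonzero entries. Under (a2), its output is read from a table. In both cases the leaf costs $\tilde O(m_0)$ operations.

A node at level $\ell$ handles $O(m_0)$ polynomials of degree at most $2^\ell$. Its Hadamard transforms and polynomial products cost $\tilde O(2^\ell m_0)$. Each level thus costs $\tilde O(qm_0)$, and $q<2d$. The total is $\tilde O(d(s+d)/\varepsilon^2)$.

The signs, row indices, hash coefficients and quadrature rules occupy the same order of space. Each table occupies at most $D_0m_0$ numbers. ∎

### C. Proof of Theorem 3

We may assume that $m\le(s+q)/\varepsilon^2$, so that $D\ge2m+2$.

*(a) Dependence on $s$:* The map $u\mapsto S(u\otimes e_1\otimes\dots\otimes e_1)$ has rank at most $m$. It embeds each $s$-dimensional subspace of $\mathbb R^D$ with probability at least $3/4$. Nelson and Nguyen [18] proved that such an embedding, with distortion and failure probability below $1/3$, needs $\Omega(\min\{D,s/\varepsilon^2\})$ dimensions. Hence $m=\Omega(s/\varepsilon^2)$.

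*(b) Dependence on $q$:* Fix $S_0,\dots,S_q$, and let $v_1,\dots,v_q$ be independent uniform unit vectors. Let $P_j$ be the orthogonal projection onto an $m$-dimensional space containing the row space of $S_j$. Write $P_jv_j=\sqrt{\beta_j}\,u_j$ with $\|u_j\|=1$.

The variables $\beta_j$ are independent with distribution $\mathrm{Beta}(m/2,(D-m)/2)$, and they are independent of the directions $u_j$. Moreover,

$$
\|S(v_1\otimes\dots\otimes v_q)\|^2=\Big(\prod_j\beta_j\Big)\|S(u_1\otimes\dots\otimes u_q)\|^2. \tag{16}
$$

The density of $\log\beta_j$ is proportional to $e^{mt/2}(1-e^t)^{(D-m)/2-1}$ on $t<0$, so it is log-concave. In terms of the trigamma function $\psi_1$, its variance is

$$
\psi_1(m/2)-\psi_1(D/2)\ge\psi_1(m/2)-\psi_1(m+1)\ge\frac2m-\frac1m=\frac1m.
$$

Thus $\sum_j\log\beta_j$ is log-concave with variance at least $q/m$. A log-concave density on the line is bounded by the reciprocal of its standard deviation [19, Lemma 5.5].

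Condition on the directions. For (16) to lie in $[1-\varepsilon,1+\varepsilon]$, the sum $\sum_j\log\beta_j$ must lie in a fixed interval of length at most $3\varepsilon$. This has probability at most $3\varepsilon\sqrt{m/q}$.

Every unit tensor lies in some $s$-dimensional subspace. Averaging over the sketch therefore gives $3/4\le3\varepsilon\sqrt{m/q}$, that is, $m\ge q/(16\varepsilon^2)$. Together with (a), this proves the theorem. ∎

## V. Comparisons

The tables compare proven bounds for constant $\varepsilon$ and omit logarithmic factors. We report no numerical experiments.

**Table I. Embeddings of an $s$-dimensional space of order-$q$ tensors**

| Method | Width | Time per rank-one tensor |
|---|---|---|
| [5, Theorem 1] | $qs^2$ | $q^2s^2+N$ |
| [5, Theorem 3] | $q^4s$ | $q^5s+q^4N$ |
| Gaussian networks [11], [12] | $qs$ | dense core products |
| **Theorem 1** | $s+q$ | $q(s+q)+N$ |
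| **Lower bound, Theorem 3** | $s+q$ | |

**Table II. Spectral approximation of the $\ell_1$ Laplacian kernel**

| Method | Oblivious | Features | Time per point |
|---|---|---|---|
| Fourier features [1], [2] | yes | $n/\lambda$ | $dn/\lambda$ |
| Random binning [1], [4] | yes | $n/\lambda$ hashes | $dn/\lambda$ |
| Recursive Nyström [3] | no | $s$ | $s(s+d)$ |
| **Theorem 2** | yes | $s$ | $d(s+d)$ |

The two ingredients play different roles. Lemma 1 removes the polynomial dependence on $n/\lambda$, and combining it with [5] would give time $\tilde O(d^5s)$. Theorem 1 reduces this to $\tilde O(d(s+d))$.

## VI. Conclusion

The optimal width for recursive tensor sketching is $(s+q)/\varepsilon^2$, up to logarithmic factors. As a consequence, product and ANOVA kernels have oblivious features whose number and evaluation time are nearly linear in the statistical dimension. We have not optimized the logarithmic factors. The lower bound concerns width, so it leaves open whether all separable kernels admit evaluation time $\tilde O(d+s)$.

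## Appendix A: Proof of Lemma 1

Under (a2), choose a grid of spacing at most $(\tau/2M)^{1/\gamma}$. Let $\phi_c(x)$ be the column of the square root of the grid kernel matrix that corresponds to the grid point nearest to $x$. Rounding both arguments changes the kernel by at most $\tau$.

Under (a1), let $J=\lceil C\log(1/\tau)\rceil$. We use two standard quadrature steps.

*Reduction to finitely many Gaussians.* Put $T=(4M/\tau)^{1/\gamma}$. By Markov's inequality, $\mu$ has mass at most $\tau/4$ outside $[1/T,T]$. Discard this mass and cover the remaining range by $O(\log(M/\tau))$ disjoint intervals $[t_0,2t_0)$.

On each interval, replace $\mu$ by its Gauss quadrature rule with at most $J$ nodes. This rule has nonnegative weights and is exact for polynomials of degree $J$.

For every $u\ge0$, the function $z\mapsto e^{-zu}$ is bounded by one on the disc $|z-3t_0/2|\le3t_0/2$. By Cauchy's estimates, its Taylor polynomial of degree $J$ at $3t_0/2$ has error at most $3^{-J}/2$ on $[t_0,2t_0]$. The total quadrature error is therefore at most $3^{-J}$. We are left with $O(\log^2(M/\tau))$ Gaussian kernels of total weight at most one.

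*Sparse features for one Gaussian.* Rescale the input so that $t=1$. Put $\eta=J^{-1/2}$ and

$$
\chi_j(x)=(2\eta/\sqrt\pi)^{1/2}e^{-2(x-j\eta)^2},\qquad j\in\mathbb Z.
$$

Completing the square and applying Poisson summation gives

$$
\sum_j\chi_j(x)\chi_j(y)=e^{-(x-y)^2}\sum_{l\in\mathbb Z}e^{-\pi^2l^2J/4}\,e^{\pi\mathrm il(x+y)/\eta}=e^{-(x-y)^2}+O(e^{-J}).
$$

Set $\chi_j(x)$ to zero whenever $|x-j\eta|>\sqrt J$. This removes a vector of norm $O(e^{-J})$ and leaves at most $2J+1$ nonzero entries. Only $O((R\sqrt T+\sqrt J)\sqrt J)$ indices occur over the whole rescaled domain.

Multiply these maps by the square roots of their quadrature weights and concatenate them. The total error is at most $\tau$, and the bounds on dimension, sparsity and time follow. ∎

## Appendix B: Proof of Lemma 2

The proof uses a Gaussian form of the classical shadow estimator [20]. The idea of bounding correlations by conditioning on measurements of other factors also comes from quantum information theory [21]. We derive all the identities that we need.

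Normalize so that $\|B\|=\|\psi\|=1$.

*Reduction to an eigenvalue sum.* For a tuple $O=(O_1,\dots,O_b)$ of real matrices, define $TO=\sum_jO_j\psi$, where $O_j$ acts on the factor $\mathcal K_j$. Give tuples the sum of the Frobenius inner products. By (8),

$$
\sum_jV_{\mathcal K_j}(B,\psi)=\|T^{\mathsf T}B\|_F^2=\operatorname{tr}(BB^{\mathsf T}TT^{\mathsf T}).
$$

We have $0\preceq BB^{\mathsf T}\preceq I$ and $\operatorname{tr}BB^{\mathsf T}\le\bar s$. The last trace is thus at most the sum of the $\bar s$ largest eigenvalues of $T^{\mathsf T}T$. Hence there are at most $\bar s$ orthonormal tuples $O^a$ such that

$$
\sum_jV_{\mathcal K_j}(B,\psi)\le\sum_a\|TO^a\|^2. \tag{17}
$$

*A probabilistic representation.* Let $g$ be a standard complex Gaussian vector, with $\mathbb Egg^*=I$, and put $X=gg^*-I$. Write $\langle O,X\rangle=\operatorname{tr}(O^*X)$. Wick's formula gives

$$
\mathbb E\big[gg^*\langle O,X\rangle\big]=O^*,\qquad \mathbb E\big[gg^*|\langle O,X\rangle|^2\big]=\|O\|_F^2I+O^*O+OO^*. \tag{18}
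$$

Take independent vectors $g_j$ of this kind, one for each $\mathcal K_j$, and put $X_j=g_jg_j^*-I$. Let $\tilde{\mathbb E}$ denote expectation after reweighting their joint law by

$$
w=\psi^*(g_1g_1^*\otimes\dots\otimes g_bg_b^*\otimes I)\psi.
$$

This weight is nonnegative and has mean one. Applying (18) in each factor gives

$$
\tilde{\mathbb E}\,\langle O_j,X_j\rangle\overline{\langle O_l,X_l\rangle}=\langle O_j\psi,O_l\psi\rangle\qquad(j\ne l), \tag{19}
$$

$$
\|O_j\psi\|^2\le\tilde{\mathbb E}|\langle O_j,X_j\rangle|^2\le3\|O_j\|_F^2. \tag{20}
$$

Given all $g_l$ with $l\ne j$, the weight $w$ is a positive semidefinite quadratic form in $g_j$. The conditional density of $g_j$ relative to the Gaussian law is therefore $g_j^*\rho_jg_j$, for a matrix $\rho_j\succeq0$ of trace one. The first identity in (18) yields

$$
\tilde{\mathbb E}[X_j\mid g_l,\ l\ne j]=\rho_j,\qquad\|\rho_j\|_F\le1. \tag{21}
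$$

*A self-bounding inequality.* Put $\mathbf X=(X_1,\dots,X_b)$. Let $P$ be the orthogonal projection onto the complex span of the tuples $O^a$, and denote its blocks by $P_{jl}$. Define

$$
U=\tilde{\mathbb E}\|P\mathbf X\|_F^2,\qquad U_0=\sum_j\tilde{\mathbb E}\langle X_j,P_{jj}X_j\rangle.
$$

By (19) and (20),

$$
\sum_a\|TO^a\|^2\le\sum_a\tilde{\mathbb E}|\langle O^a,\mathbf X\rangle|^2=U,\qquad U_0=\sum_{a,j}\tilde{\mathbb E}|\langle O_j^a,X_j\rangle|^2\le3\bar s. \tag{22}
$$

Let $W_j=(P\mathbf X)_j-P_{jj}X_j=\sum_{l\ne j}P_{jl}X_l$. Since $0\preceq P_{jj}\preceq I$, the triangle inequality gives

$$
\Big(\tilde{\mathbb E}\sum_j\|W_j\|_F^2\Big)^{1/2}\le\sqrt U+\sqrt{U_0}.
$$

The matrix $W_j$ is a function of the vectors $g_l$ with $l\ne j$. By (21) and the Cauchy–Schwarz inequality,

$$
U-U_0=\sum_j\tilde{\mathbb E}\langle X_j,W_j\rangle=\sum_j\tilde{\mathbb E}\langle\rho_j,W_j\rangle\le\sqrt b\,\big(\sqrt U+\sqrt{U_0}\big).
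$$

It follows that $\sqrt U\le\sqrt{U_0}+\sqrt b$. Hence

$$
U\le(\sqrt{3\bar s}+\sqrt b)^2\le4(\bar s+b).
$$

Combining this with (17) and (22) proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Normalize so that $\|B\|=1$, and put $\Delta=\Pi^{\mathsf T}\Pi-I$. Estimates of the type (10) appear in [5, Section 5]. We include a proof for our parameters.

*(a) Mean and variance.* For a leaf, $\Delta$ is symmetric with zero diagonal. Its entries above the diagonal are centered and uncorrelated, with variance $1/m$. Hence

$$
\mathbb E\langle\Delta,O\rangle_F^2\le\frac2m\|O\|_F^2
$$

for every $O$. Apply (8) with $\psi=B\alpha$ and sum over the columns of $B$. This gives (9).

For an internal node, write $u_iu_i^{\mathsf T}=I+E_i$ and $u_i'u_i'^{\mathsf T}=I+E_i'$. Then

$$
\Delta=\Big(\frac1m\sum_iE_i\Big)\otimes I+I\otimes\Big(\frac1m\sum_iE_i'\Big)+\frac1m\sum_iE_i\otimes E_i'. \tag{23}
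$$

Given $\sigma,\sigma'$, all the matrices $E_i,E_i'$ are independent. They are also centered, by the orthogonality of the Hadamard matrix. Thus $\mathbb E\Delta=0$, and terms with different $i$ are uncorrelated.

For fixed $i$, the vectors $u_i,u_i'$ are unconditionally independent uniform sign vectors. The covariance operators of $E_i$ and $E_i'$ therefore have norm at most $2$, and that of $E_i\otimes E_i'$ has norm at most $4$. Each of the three averages in (23) has a covariance operator of norm at most $4/m$. Apply (8) to each term, and use $(x+y+z)^2\le3(x^2+y^2+z^2)$. This gives (9).

*(b) Higher moments at an internal node.* Let $M_i=((u_i\otimes u_i')^{\mathsf T}\otimes I)B$ and $W_i=M_i^{\mathsf T}M_i/m$. Given $\sigma,\sigma'$, the $W_i$ are independent and their means sum to $B^{\mathsf T}B$. Also, $Y=\sum_iW_i-B^{\mathsf T}B$.

Each entry of $M_i$ is a polynomial of degree two in independent signs. By Bonami's inequality [22, Theorem 9.21], its $L^{2p}$ norm is at most $2p$ times its $L^2$ norm. Since $\mathbb E\|M_i\|_F^2=\|B\|_F^2$, Minkowski's inequality gives

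$$
\|W_i\|_{(p)}\le4p^2\|B\|_F^2/m\le4p^2/L.
$$

Taking the maximum over $i$ costs a factor $m^{1/p}\le e$. Apply (F2) conditionally on the signs, and then take the $L^p$ norm over the signs. Since $L\ge p^3$, we obtain (10).

*(c) Higher moments at a leaf.* First suppose that all hash values and signs are independent. Split $B$ into row blocks $B_1,\dots,B_D$ according to the leaf coordinate. Replace $\mathcal R$ by the span of their columns, which has dimension at most $D(n+1)$. For one CountSketch matrix $Q$,

$$
(Q\otimes I)B=\sum_j\sigma_j\,e_{\pi(j)}\otimes B_j.
$$

Given $\pi$, the two variance terms in (F1) are

$$
\Big\|\sum_jB_j^{\mathsf T}B_j\Big\|=1\qquad\text{and}\qquad\max_l\Big\|\sum_{j:\,\pi(j)=l}B_jB_j^{\mathsf T}\Big\|.
$$

For a fixed bucket $l$, the last sum consists of independent positive semidefinite terms of norm at most one. Its mean has norm at most $\|B\|_F^2/(m/L)\le1$. By (F2), its $\|\cdot\|_{(p)}$ norm is at most $Cp$. The maximum over the buckets costs at most a factor $e$. Hence (F1) gives

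$$
\|B^{\mathsf T}(Q^{\mathsf T}Q\otimes I)B\|_{(p)}\le Cp^2.
$$

The matrix $Y+B^{\mathsf T}B$ is an average of $L$ independent copies of this matrix. Another application of (F2), with $\mu=1$ and $\Lambda\le Cp^2/L$, gives (10).

Finally, $p$ is even, so $\|Y\|^p\le\operatorname{tr}Y^p\le(n+1)\|Y\|^p$. Each term in the expansion of $\operatorname{tr}Y^p$ involves at most $2p$ columns of each CountSketch matrix. Its expectation is therefore unchanged under $2p$-wise independence. Thus (10) also holds for our leaves, with an extra factor $(n+1)^{1/p}\le e$. ∎

## References

[1] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *NeurIPS*, 2007.

[2] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh, "Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees," *ICML*, 2017.

[3] C. Musco and C. Musco, "Recursive sampling for the Nyström method," *NeurIPS*, 2017.

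[4] M. Kapralov, N. Nouri, I. Razenshteyn, A. Velingker, and A. Zandieh, "Scaling up kernel ridge regression via locality sensitive hashing," *AISTATS*, 2020.

[5] T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh, "Oblivious sketching of high-degree polynomial kernels," *SODA*, 2020. Numbering follows arXiv:1909.01410.

[6] T. Erdélyi, C. Musco, and C. Musco, "Fourier sparse leverage scores and approximate kernel learning," *NeurIPS*, 2020.

[7] I. Han, A. Zandieh, and H. Avron, "Random Gegenbauer features for scalable kernel methods," *ICML*, 2022.

[8] D. P. Woodruff and A. Zandieh, "Leverage score sampling for tensor product matrices in input sparsity time," *ICML*, 2022.

[9] S. Mahabadi, S. Silwal, and T. Wagner, "Random Fourier features in near-linear time," arXiv:2610.14751, 2026.

[10] L. Beretta and C. Musco, "A tight analysis of Khatri-Rao oblivious subspace embeddings," arXiv:2608.28094, 2026.

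[11] L. Ma and E. Solomonik, "Cost-efficient Gaussian tensor network embeddings for tensor-structured inputs," *NeurIPS*, 2022.

[12] P. Cazeaux, M.-S. Dupuy, and R. Figueroa Justiniano, "Linear-scaling tensor train sketching," preprint, 2026.

[13] D. Duvenaud, H. Nickisch, and C. E. Rasmussen, "Additive Gaussian processes," *NeurIPS*, 2011.

[14] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[15] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, 1999.

[16] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, 2011.

[17] J. Nelson and H. L. Nguyen, "OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings," *FOCS*, 2013.

[18] J. Nelson and H. L. Nguyen, "Lower bounds for oblivious subspace embeddings," *ICALP*, 2014.

[19] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, 2007.

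[20] H.-Y. Huang, R. Kueng, and J. Preskill, "Predicting many properties of a quantum system from very few measurements," *Nature Physics*, 2020.

[21] F. G. S. L. Brandão and A. W. Harrow, "Product-state approximations to quantum ground states," *STOC*, 2013.

[22] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
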